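\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\coe}{coe}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Consensus Seminorms and the Length of the Transient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Uniform contraction in a submultiplicative consensus seminorm makes a product of stochastic matrices converge exponentially fast, but the constant in front of the exponential depends on the seminorm and can be arbitrarily large. This paper asks what contraction guarantees after finitely many steps if nothing else is known about the seminorm. For $n\times n$ stochastic matrices with seminorms at most $\lambda_i\in(0,1]$, the worst-case coefficient of ergodicity of the product is shown to equal, within a factor $18^{n-1}$, that of a directed path of $n$ agents with self-weights $\lambda_i$. The coefficient is at most $1/16$ once $\sum_i(1-\lambda_i)\ge 6(n-1)$, a threshold which is optimal up to an absolute constant factor. Next, it is shown that every submultiplicative consensus seminorm can be replaced, at a prescribed loss in contraction, by one whose condition number is only exponential in $n$. The threshold consequently remains linear in $n$ even if some factors expand. Finally, for a common contraction factor $\lambda\in(0,1)$, the worst-case tolerance to perturbations that preserve row sums is shown to be of order $(1-\lambda)/n$.
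\end{abstract}

\section{INTRODUCTION}

A convenient way to certify that a switching network of $n$ agents reaches consensus is to exhibit a seminorm in which all of its update matrices contract. Ofir, Liu, Morse and Anderson~\cite{OLMA} introduced the class of consensus seminorms for this purpose. They proved that if the matrices are drawn from a compact set, have row sums one, and have seminorm at most $\lambda<1$ in any one submultiplicative consensus seminorm, then their products converge as fast as $\lambda^k$~\cite[Theorem 2]{OLMA}. The proof passes from the certifying seminorm to an ordinary measure of disagreement through the equivalence of all consensus seminorms. Since the equivalence constants are unbounded over the class, the argument does not say when the agents actually begin to agree. The same is true of the later result of Ofir and Morse~\cite{OM} that, in a given seminorm, all sufficiently long products from a compact convergent set are contractions. The question studied here is how long disagreement can persist in the presence of such a certificate, in the worst case over all certifying seminorms.

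For the powers of one matrix, this amounts to bounding the mixing time of a Markov chain by its relaxation time $t=1/(1-\lambda)$. Jerison~\cite{Jerison} obtained a bound of order $nt(1+\ln t)$. For reversible chains with nonnegative eigenvalues he also showed that a pure birth chain, that is, a directed path, is the worst case. Further spectral bounds appear in~\cite{SRW}. These arguments rest on the characteristic or minimal polynomial of the matrix and do not apply under switching.

For switching products, the closest results concern the joint spectral radius of a set of $d\times d$ matrices, where in the present setting $d=n-1$. An inequality of Bochi~\cite{Bochi} already yields a bound that is independent of the seminorm, although at the slower rate $\lambda^{1/d}$. Epperlein and Wirth~\cite{EW} conjectured a uniform bound with the correct rate and a prefactor of order $k^{d-1}$. Such a bound was recently proved by Colbrook and Stepaniants~\cite{CS}, with a constant depending on the dimension. As explained in Section~\ref{sec:compare}, Bochi's inequality and the conjectured bound both lose at least a factor $\ln n$ when used to estimate the length of the transient for $\lambda\ge1/2$. Both also use only the worst contraction factor in the set.

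We first show that any two norms on a $d$-dimensional space can be joined by a cascade of at most $d$ intermediate norms, with constants that depend neither on the two norms nor on $d$. This leads to a comparison between an arbitrary product of contractions and a directed path, and shows that the worst-case transient has length of order $n/(1-\lambda)$. We then use the cascade to replace a given seminorm by a well-conditioned one, which extends the linear bound to products that contract only on average. Finally, we determine the order of the perturbations that a contracting sequence is guaranteed to tolerate.

\section{Consensus seminorms}\label{sec:prelim}

Throughout, $n\ge2$, $\one$ is the vector of ones, $\I=\operatorname{span}\one$, and $\M$ is the space of real $n\times n$ matrices with equal row sums. Following~\cite{OLMA}, a \emph{consensus seminorm} is a seminorm $|\cdot|$ on $\M$ that vanishes exactly on the matrices $\one c$, $c\in\R^{1\times n}$. It is \emph{submultiplicative} if $|M_2M_1|\le|M_2||M_1|$ on $\M$.

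By a \emph{vector seminorm} we mean a seminorm $\nu$ on $\R^n$ that vanishes exactly on $\I$. Equivalently, $\nu$ is a norm on the $(n-1)$-dimensional space $\R^n/\I$. Every $M\in\M$ acts on this space, and the operator norm
\[
|M|_\nu=\max\{\nu(Mx):\nu(x)=1\}
\]
is a submultiplicative consensus seminorm, said to be \emph{induced} by $\nu$. Disagreement will be measured by
\begin{equation}\label{eq:a}
a(x)=\tfrac12\big(\max_i x_i-\min_i x_i\big).
\end{equation}
By~\cite[Proposition 4]{OLMA}, the seminorm induced by $a$ on $\M$ is the \emph{coefficient of ergodicity}
\[
\coe(M)=\frac12\max_{i,j}\sum_{l=1}^n|m_{il}-m_{jl}|.
\]
Thus $\coe(M)\le\|M\|_\infty$. In particular $\coe(S)\le1$ for stochastic $S$, and the inequality is strict exactly when $S$ is scrambling.

A submultiplicative consensus seminorm need not be induced. However, the usual construction of a compatible vector norm~\cite{HJ} carries over.

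\begin{lemma}\label{lem:b}
For every submultiplicative consensus seminorm $|\cdot|$ there is a vector seminorm $b$ such that $b(Mx)\le|M|\,b(x)$ for all $M\in\M$ and $x\in\R^n$.
\end{lemma}

\begin{proof}
Fix a nonzero row vector $h$ with $h\one=0$. Then $xh\in\M$ for every $x$, so $b(x)=|xh|$ is a seminorm on $\R^n$. It vanishes if and only if the rows of $xh$ are equal, that is, if and only if $x\in\I$. Finally, $b(Mx)=|Mxh|\le|M|\,b(x)$.
\end{proof}

Each update matrix therefore has a known bound in two norms on $\R^n/\I$: the norm $a$ of interest, and a norm $b$ whose shape is unknown.

\section{A cascade of norms}\label{sec:cascade}

In this section $a$ and $b$ are arbitrary norms on a real vector space $V$ of finite dimension $d\ge1$. For $s>0$ let
\begin{equation}\label{eq:K}
K(s,x)=\min_{u+v=x}\Big\{a(u)+\frac{b(v)}{s}\Big\}.
\end{equation}
This is Peetre's $K$-functional~\cite{BL}, with its parameter inverted. A minimizing pair $x=u+v$ will be called an \emph{optimal splitting at scale $s$}. It follows directly from the definition that $K(s,\cdot)$ is a norm, that
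\begin{equation}\label{eq:Kmin}
K(s,x)\le\min\{a(x),\,b(x)/s\},
\end{equation}
and that
\begin{equation}\label{eq:Kmono}
K(t,x)\le K(s,x)\le\frac ts\,K(t,x),\qquad s\le t.
\end{equation}

The ratio $b(x)/a(x)$ may range over arbitrarily many orders of magnitude. The next result, on which the rest of the paper depends, shows that this range can be crossed in at most $d$ steps.

\begin{proposition}\label{prop:scales}
There are an integer $m$ with $1\le m\le d$ and scales $0<s_0<\dots<s_m$ with the following properties. Put $q_j=K(s_j,\cdot)$ for $0\le j\le m$ and $q_j=0$ for $j>m$. Then
\begin{equation}\label{eq:first}
q_0=a\le 9q_1,
\end{equation}
and for $0\le j\le m$, every optimal splitting $x=u+v$ at scale $s_j$ satisfies
\begin{equation}\label{eq:key}
a(u)\le18\,q_{j+1}(x).
\end{equation}
\end{proposition}

For $j=m$, \eqref{eq:key} says that $u=0$, so $q_m=b/s_m$. The cascade thus starts at $a$ and ends at a multiple of $b$. In the proof the scales are chosen one at a time, and each step is shown to use up one dimension.

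\begin{proof}
For $s>0$ let
\[
H(s)=\{u\in V:K(s,u)=a(u)\}.
\]
This set is closed and invariant under scalar multiplication. If $x=u+v$ is an optimal splitting at scale $s$, then $u\in H(s)$, because
\[
a(u)+b(v)/s=K(s,x)\le K(s,u)+b(v)/s.
\]

Let $s_0=\min_{x\ne0}b(x)/a(x)$. Since $b/s_0\ge a$, the triangle inequality gives $q_0=a$, and so $H(s_0)=V$. Suppose that $s_j$ has been chosen. If $H(s_j)=\{0\}$, stop and set $m=j$. Otherwise consider
\[
g(s)=\min\{K(s,u):u\in H(s_j),\ a(u)=1\},\quad s\ge s_j.
\]
We have $g(s_j)=1$. By~\eqref{eq:Kmono}, $g$ is continuous and $g(s)\ge s_j/s$. By~\eqref{eq:Kmin}, $g(s)\to0$ as $s\to\infty$. Choose $s_{j+1}$ with $g(s_{j+1})=1/9$. Then $s_{j+1}\ge9s_j$ and
\begin{equation}\label{eq:high}
a(u)\le9\,q_{j+1}(u),\qquad u\in H(s_j).
\end{equation}
Moreover, there is a vector $u_j$ such that
\[
a(u_j)=q_j(u_j)=1,\qquad q_{j+1}(u_j)=1/9.
\]

We claim that if the construction reaches $s_r$, then $r\le d$. For $0\le j<r$, the Hahn--Banach theorem provides a linear functional $\phi_j$ with $\phi_j(u_j)=1$ and $|\phi_j(x)|\le q_j(x)$ for all $x$. Let $u_j=z_j+y_j$ be an optimal splitting at scale $s_{j+1}$, and put $\alpha_j=a(z_j)\in[0,1/9]$. Then
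\[
a(y_j)\le1+\alpha_j,\qquad b(y_j)=(1-9\alpha_j)\,s_{j+1}/9.
\]
Using~\eqref{eq:Kmin}, and $s_i\ge9^{i-j-1}s_{j+1}$ for $i>j$, we obtain
\begin{align*}
\phi_j(y_j)&\ge1-\alpha_j,\\
|\phi_i(y_j)|&\le a(y_j)\le1+\alpha_j, && i<j,\\
|\phi_i(y_j)|&\le b(y_j)/s_i\le(1-9\alpha_j)\,9^{j-i}, && i>j.
\end{align*}
Let $G$ be the $r\times r$ matrix with entries $G_{ij}=3^{i-j}\phi_i(y_j)$, $0\le i,j<r$. Every partial sum of $\sum_{l\ge1}3^{-l}$ is less than $1/2$, so
\[
\sum_{i\ne j}|G_{ij}|<\frac{1+\alpha_j}{2}+\frac{1-9\alpha_j}{2}=1-4\alpha_j\le G_{jj}.
\]
Thus $G$ is strictly diagonally dominant by columns, hence nonsingular. The matrix $[\phi_i(y_j)]$ is similar to $G$, so $y_0,\dots,y_{r-1}$ are linearly independent. This proves the claim, and the construction stops with $1\le m\le d$.

Taking $j=0$ in~\eqref{eq:high} gives~\eqref{eq:first}. Now let $x=u+v$ be an optimal splitting at scale $s_j$, so that $u\in H(s_j)$. If $j=m$, then $u=0$. If $j<m$, then $b(v)\le s_jq_j(x)\le s_{j+1}q_{j+1}(x)$ by~\eqref{eq:Kmono}, and therefore
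\[
q_{j+1}(u)\le q_{j+1}(x)+b(v)/s_{j+1}\le2\,q_{j+1}(x).
\]
Together with~\eqref{eq:high}, this gives~\eqref{eq:key}.
\end{proof}

Measured in the norms $q_j$, a linear map is dominated by a bidiagonal matrix.

\begin{lemma}\label{lem:cascade}
Let $0\le\lambda\le\gamma$, and let $A$ be a linear map on $V$ with $a(Ax)\le\gamma a(x)$ and $b(Ax)\le\lambda b(x)$ for all $x$. Then for all $j\ge0$ and $x\in V$,
\begin{equation}\label{eq:cascade}
q_j(Ax)\le\lambda\,q_j(x)+18(\gamma-\lambda)\,q_{j+1}(x).
\end{equation}
\end{lemma}

\begin{proof}
For $j>m$ both sides vanish. For $j\le m$, take an optimal splitting $x=u+v$ at scale $s_j$. Since $Ax=Au+Av$,
\begin{align*}
q_j(Ax)&\le\gamma a(u)+\lambda b(v)/s_j\\
&=\lambda q_j(x)+(\gamma-\lambda)a(u),
\end{align*}
and~\eqref{eq:key} applies.
\end{proof}

\section{Transients in general consensus seminorms}\label{sec:transient}

From here on, unless stated otherwise, $V=\R^n/\I$, $a$ is given by~\eqref{eq:a}, and $b$ is given by Lemma~\ref{lem:b}. In particular, $m\le n-1$.

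\begin{theorem}\label{thm:main}
Let $|\cdot|$ be a submultiplicative consensus seminorm. Let $M_1,\dots,M_k\in\M$ satisfy $|M_i|\le\lambda_i$ and $\coe(M_i)\le\gamma_i$, where $\lambda_i\le\gamma_i$. Define $p_0,p_1,\dots$ by
\begin{equation}\label{eq:gen}
\sum_{j\ge0}p_jz^j=\prod_{i=1}^k\big(\lambda_i+(\gamma_i-\lambda_i)z\big).
\end{equation}
Then
\begin{equation}\label{eq:main}
\coe(M_k\cdots M_1)\le9\sum_{j=0}^{n-2}18^jp_j.
\end{equation}
\end{theorem}

The seminorm enters~\eqref{eq:main} only through the numbers $\lambda_i$. For stochastic matrices with $\lambda_i\le1$ one may take $\gamma_i=1$. Then $p_j=\Pr(X=j)$, where $X$ counts the successes in $k$ independent trials with success probabilities $1-\lambda_1,\dots,1-\lambda_k$. If all $\lambda_i$ equal $\lambda\in(0,1)$, the bound reads
\[
\coe(S_k\cdots S_1)\le9\sum_{j=0}^{n-2}\binom kj\big(18(1-\lambda)\big)^j\lambda^{k-j}.
\]

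\begin{proof}
Fix $x$, and let $\xi_i\in\R^m$ have entries $q_j(M_i\cdots M_1x)$, $1\le j\le m$. Let $J$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. Lemma~\ref{lem:cascade} gives the entrywise inequality
\[
\xi_i\le\big(\lambda_iI+18(\gamma_i-\lambda_i)J\big)\xi_{i-1}.
\]
The matrices on the right are nonnegative, so these inequalities can be composed to give $\xi_k\le\sum_jp_j(18J)^j\xi_0$. Every entry of $\xi_0$ is at most $a(x)$, and $J^m=0$. Comparing first entries, we find
\[
q_1(M_k\cdots M_1x)\le a(x)\sum_{j=0}^{m-1}18^jp_j.
\]
The result follows from $a\le9q_1$ and $m\le n-1$.
\end{proof}

\begin{corollary}\label{cor:time}
Let $S_1,\dots,S_k$ be stochastic matrices with $|S_i|\le\lambda_i\le1$ in some submultiplicative consensus seminorm, and let $\Lambda=\sum_{i=1}^k(1-\lambda_i)$. Then
\begin{equation}\label{eq:time}
\coe(S_k\cdots S_1)\le\frac1{16}\exp\Big(5(n-1)-\frac56\Lambda\Big).
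\end{equation}
In particular, if $\Lambda\ge6(n-1)$, then the product is scrambling and its coefficient of ergodicity is at most $1/16$.
\end{corollary}

\begin{proof}
For $j\le n-2$ we have $18^j\le108^{n-2}6^{-j}$. Setting $z=1/6$ and $\gamma_i=1$ in~\eqref{eq:gen} gives
\[
\sum_j6^{-j}p_j=\prod_i\Big(1-\frac56(1-\lambda_i)\Big)\le e^{-5\Lambda/6}.
\]
Finally, $16\cdot9\cdot108^{n-2}\le144^{n-1}\le e^{5(n-1)}$.
\end{proof}

These bounds also control the distance to the limit. For an infinite sequence of stochastic matrices, the convex hulls of the rows of $S_k\cdots S_1$ are nested, and the $k$th hull has $\ell_1$-diameter $2\coe(S_k\cdots S_1)$. So if $|S_i|\le\lambda_i\le1$ and $\sum_i(1-\lambda_i)=\infty$, the product converges to a matrix $\one c$, and
\[
\|S_k\cdots S_1-\one c\|_\infty\le2\coe(S_k\cdots S_1).
\]

\subsection{The directed path}

The matching example is the pure birth chain, which plays the same role for a single matrix in~\cite[Example 2.1]{Jerison}. Let $N$ be the stochastic matrix defined by
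\[
(Nx)_1=x_1,\qquad (Nx)_j=x_{j-1},\quad 2\le j\le n.
\]
For $\eta\in(0,1)$, let $|\cdot|_{(\eta)}$ be induced by the vector seminorm $\max_j\eta^j|x_j-x_1|$. Then $|N|_{(\eta)}\le\eta$, and so
\begin{equation}\label{eq:path}
|\mu I+(1-\mu)N|_{(\eta)}\le\mu+(1-\mu)\eta,\qquad \mu\in[0,1].
\end{equation}

\begin{proposition}\label{prop:sharp}
Fix $\lambda_1,\dots,\lambda_k\in(0,1]$. Let $W$ be the supremum of $\coe(S_k\cdots S_1)$ over all submultiplicative consensus seminorms and all $n\times n$ stochastic matrices with $|S_i|\le\lambda_i$. With $X$ as above,
\[
\Pr(X\le n-2)\le W\le9\cdot18^{n-2}\Pr(X\le n-2).
\]
\end{proposition}

\begin{proof}
The upper bound follows from~\eqref{eq:main}. For the lower bound, take $0<\eta<\min_i\lambda_i$ and set
\[
\mu_i=\frac{\lambda_i-\eta}{1-\eta},\qquad S_i=\mu_iI+(1-\mu_i)N.
\]
By~\eqref{eq:path}, $|S_i|_{(\eta)}\le\lambda_i$. The product equals $\sum_j\Pr(Y=j)N^j$, where $Y$ counts the successes in independent trials with probabilities $1-\mu_i$. Its first row is $(1,0,\dots,0)$, and the first entry of its last row is $\Pr(Y\ge n-1)$. Hence its coefficient of ergodicity is at least $\Pr(Y\le n-2)$. In fact equality holds, since $\coe(N^j)=0$ for $j\ge n-1$. Now let $\eta\to0$.
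\end{proof}

Two consequences should be noted. First, if $n\ge3$ and all $\lambda_i$ equal $\lambda\in(0,1)$, then $W\ge k(1-\lambda)\lambda^{k-1}$. No bound of the form $C(n,\lambda)\lambda^k$ can therefore hold for all seminorms. Second, $X$ has mean $\Lambda$ and variance at most $\Lambda$. By Markov's inequality $W\ge1/2$ whenever $\Lambda\le(n-1)/2$, and by Chebyshev's inequality $W\ge3/4$ whenever $\Lambda\le n-1-2\sqrt n$. So for large $n$, the threshold in Corollary~\ref{cor:time} is within a factor $6+o(1)$ of the best possible.

\subsection{Compact sets of stochastic matrices}\label{sec:compare}

For a nonempty compact set $\mathcal C$ of stochastic matrices, the \emph{joint spectral semiradius} of~\cite{OM} is
\[
\sigma=\lim_{k\to\infty}\ \max_{S_1,\dots,S_k\in\mathcal C}\coe(S_k\cdots S_1)^{1/k}.
\]
This is the joint spectral radius of $\mathcal C$ acting on $V$. By a theorem of Rota and Strang~\cite{RS}, the joint spectral radius $\rho(\Sigma)$ of a bounded set $\Sigma$ of linear maps is the infimum of $\sup_{A\in\Sigma}\|A\|$ over all operator norms. Since our bounds do not depend on the norm, they pass to this infimum, whether or not it is attained.

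\begin{corollary}\label{cor:compact}
Suppose $\sigma<1$, and let $T$ be the least integer such that every product of $T$ matrices from $\mathcal C$ has coefficient of ergodicity at most $1/2$. Then
\[
\frac1{2(1-\sigma)}\le T\le\frac{6n}{1-\sigma}.
\]
\end{corollary}

\begin{proof}
Submultiplicativity gives $\sigma^T\le1/2$, and $\sigma^T\ge1-T(1-\sigma)$. This proves the lower bound. By the Rota--Strang theorem, \eqref{eq:time} holds with $\Lambda=k(1-\lambda)$ for every $\lambda\in(\sigma,1)$, hence also with $\Lambda=k(1-\sigma)$. Take $k=\lceil6(n-1)/(1-\sigma)\rceil$.
\end{proof}

To compare with earlier bounds, let $d=n-1\ge2$ and $1/2\le\sigma<1$. Bochi's inequality~\cite[Theorem A]{Bochi} states that in any operator norm, a product of $d$ matrices from $\Sigma$ has norm at most $C_d\,\rho(\Sigma)\sup_{A\in\Sigma}\|A\|^{d-1}$. Applied to blocks of length $l$, it bounds the coefficient of ergodicity of $dl$ factors by $C_d\sigma^l$. The best constant satisfies $C_d\ge d$, because $\coe((\mu I+(1-\mu)N)^d)=1-(1-\mu)^d$ and $\mu$ can be arbitrarily small. The resulting estimate of $T$ is thus at best of order $n\ln n/(1-\sigma)$.

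In the same setting, the bound of~\cite[Conjecture 3, L3]{EW} has the form $\Theta_dk^{d-1}\sigma^{k-d+1}$ with $\Theta_d\ge1$. It gives at best the order $n\ln(n/(1-\sigma))/(1-\sigma)$. Theorem~\ref{thm:main} avoids these logarithms because its prefactor involves $k$ through $\binom kj(1-\sigma)^j$, and because the base $18$ does not grow with $n$.

\section{Well-conditioned consensus seminorms}\label{sec:conditioned}

Say that a vector seminorm $\nu$ has \emph{condition number at most $\kappa$} if $a\le\nu\le\kappa a$. In that case
\begin{equation}\label{eq:equiv}
\kappa^{-1}\coe(M)\le|M|_\nu\le\kappa\coe(M),\qquad M\in\M.
\end{equation}
The equivalence of consensus seminorms in~\cite[Lemma 1]{OLMA} cannot hold with uniform constants. This section shows that uniform constants become available after a controlled change of seminorm. The new seminorm depends on the old one but not on the matrices to which it is applied.

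\begin{theorem}\label{thm:renorm}
Let $|\cdot|$ be a submultiplicative consensus seminorm and let $\varepsilon\in(0,1]$. There is a vector seminorm $\nu$ with condition number at most $10(18/\varepsilon)^{n-2}$ such that for all $M\in\M$,
\begin{equation}\label{eq:renorm}
|M|_\nu\le|M|+\varepsilon\max\{\coe(M)-|M|,\,0\}.
\end{equation}
No bound on the condition number smaller than $(1/\varepsilon)^{n-2}$ is valid for all submultiplicative consensus seminorms.
\end{theorem}

For a stochastic matrix with $|S|\le1$, \eqref{eq:renorm} gives $1-|S|_\nu\ge(1-\varepsilon)(1-|S|)$. At most a fraction $\varepsilon$ of the contraction is lost.

\begin{proof}
Let
\begin{equation}\label{eq:nu}
\nu=9\sum_{j=1}^m(18/\varepsilon)^{j-1}q_j.
\end{equation}
Then $\nu\ge9q_1\ge a$. Since $q_j\le a$, summing the geometric progression gives
\[
\nu\le9\cdot\tfrac{18}{17}(18/\varepsilon)^{m-1}a\le10(18/\varepsilon)^{d-1}a,
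\]
where $d=n-1$. For $A$ as in Lemma~\ref{lem:cascade}, summing~\eqref{eq:cascade} with the weights in~\eqref{eq:nu} yields
\begin{equation}\label{eq:nuA}
\nu(Ax)\le\big(\lambda+\varepsilon(\gamma-\lambda)\big)\nu(x).
\end{equation}
The choice $\lambda=|M|$, $\gamma=\max\{\coe(M),|M|\}$ proves~\eqref{eq:renorm}.

For the last assertion, suppose that $\nu$ has condition number at most $\kappa$ and satisfies~\eqref{eq:renorm} for $|\cdot|_{(\eta)}$. Then $|N|_\nu\le\eta+\varepsilon$, so~\eqref{eq:equiv} gives $1=\coe(N^{n-2})\le\kappa(\eta+\varepsilon)^{n-2}$. Let $\eta\to0$.
\end{proof}

\subsection{Factors that expand}

A submultiplicative consensus seminorm that contracts even one non-scrambling stochastic matrix must exceed one on some other stochastic matrix~\cite[Theorem 3]{OLMA}. It is therefore of interest to allow factors with $|S_i|>1$. Theorem~\ref{thm:renorm} charges such factors in full while discounting the contracting ones, so it can miss a small net contraction. The next result treats both kinds alike.

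\begin{theorem}\label{thm:interp}
Let $|\cdot|$ be a submultiplicative consensus seminorm and let $\theta,\tau\in(0,1)$. There is a vector seminorm $\nu$ with condition number at most
\[
\Big(\frac{49}{(1-\theta)\tau}\Big)^{n-1}
\]
such that for all $M\in\M$,
\begin{equation}\label{eq:interp}
|M|_\nu\le\max\big\{\coe(M)^{1-\theta}|M|^\theta,\ \tau\coe(M)\big\}.
\end{equation}
\end{theorem}

The classical interpolation norm $\sup_s s^\theta K(s,x)$ satisfies~\eqref{eq:interp} with $\tau=0$~\cite{BL}, but there is no uniform bound on its condition number. In the proof, the weight $s^\theta$ is allowed to grow only near the scales of Proposition~\ref{prop:scales}.

\begin{proof}
Define $P,Q,L>1$ by
\[
P^{1-\theta}=\frac1\theta,\qquad Q^\theta=\frac{18}{1-\theta},\qquad L^\theta=\frac1\tau,
\]
and let
\[
\mathcal F=\bigcup_{j=0}^m[s_j/Q,\,Ps_j],\qquad
\mathcal E=\bigcup_{j=0}^m[s_j/Q,\,LPs_j].
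\]
With $\chi_{\mathcal E}$ the indicator function of $\mathcal E$, set
\begin{align*}
w(s)&=\exp\Big(\theta\int_{s_0}^s\chi_{\mathcal E}(t)\,\frac{dt}t\Big),\\
\nu(x)&=\sup_{s>0}w(s)K(s,x).
\end{align*}
The function $w(s)$ is nondecreasing and $w(s)s^{-\theta}$ is nonincreasing. For $s\le s_0$ we have $K(s,x)\le a(x)=q_0(x)$. For $s\ge s_m$ we have $K(s,x)\le b(x)/s=(s_m/s)q_m(x)$. Hence the supremum is attained in $[s_0,s_m]$, and $\nu$ is a norm on $V$ with $a\le\nu\le w(s_m)a$.

The set $\mathcal E\cap[s_0,s_m]$ is covered by the intervals $[s_j,LPs_j]$ and $[s_{j+1}/Q,s_{j+1}]$, $0\le j<m$. Therefore $w(s_m)\le(PQL)^{\theta m}$. Since $\ln(1/\theta)\le(1-\theta)/\theta$, we have $P^\theta\le e$. The stated condition number now follows from $18e<49$ and $m\le n-1$.

We next show that the supremum is attained in $\mathcal F$. If $s\in[s_0,s_m]\setminus\mathcal F$, then $Ps_j<s<s_{j+1}/Q$ for some $j<m$. Using an optimal splitting at scale $s_j$ in~\eqref{eq:K}, and then~\eqref{eq:key}, we get
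\[
K(s,x)\le18\,q_{j+1}(x)+(s_j/s)\,q_j(x).
\]
Moreover,
\begin{align*}
18\,w(s)&\le18\,Q^{-\theta}w(s_{j+1})=(1-\theta)\,w(s_{j+1}),\\
(s_j/s)\,w(s)&\le(s_j/s)^{1-\theta}w(s_j)\le\theta\,w(s_j).
\end{align*}
So $w(s)K(s,x)$ is at most a convex combination of its values at $s_j$ and $s_{j+1}$, both of which lie in $\mathcal F$.

Now fix $M$ and put $\gamma=\coe(M)$. If $\gamma=0$, then~\eqref{eq:interp} is trivial. Otherwise $|M|>0$, and we put $r=\gamma/|M|$. Applying $M$ to an optimal splitting at scale $rs$ shows that $K(s,Mx)\le\gamma K(rs,x)$. Choose $s\in\mathcal F$ at which the supremum for $Mx$ is attained. Then
\[
\nu(Mx)\le\gamma\,w(s)K(rs,x)\le\gamma\,\frac{w(s)}{w(rs)}\,\nu(x).
\]
If $r\le1$, then $w(rs)\ge r^\theta w(s)$. If $r>1$, then $w(rs)\ge\min\{r,L\}^\theta w(s)$, because $[s,Ls]\subset\mathcal E$. In both cases $|M|_\nu\le\gamma\max\{r^{-\theta},\tau\}$, which is~\eqref{eq:interp}.
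\end{proof}

\begin{corollary}\label{cor:average}
For every submultiplicative consensus seminorm and all stochastic matrices $S_1,\dots,S_k$,
\[
\coe(S_k\cdots S_1)\le196^{\,n-1}\prod_{i=1}^k\max\{|S_i|,\tfrac14\}^{1/2}.
\]
In particular, if $\sum_i(1-|S_i|)\ge12(n-1)$, where the terms may have either sign, then $\coe(S_k\cdots S_1)\le2^{-(n-1)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:interp} with $\theta=\tau=1/2$, and use~\eqref{eq:equiv} and $\coe(S_i)\le1$. For the second assertion, note that $\max\{t,1/4\}^{1/2}\le(1+t)/2\le e^{-(1-t)/2}$ for $t\ge0$, and that $196e^{-6}<1/2$.
\end{proof}

For $n\ge3$ some truncation of small values of $|S_i|$ is unavoidable, since $\coe(N)=1$ while $|N|_{(\eta)}\le\eta$.

\section{Robustness of contraction}

A small change in the weights can be very large in a badly conditioned seminorm, so a contraction certificate gives no evident margin for error. Nevertheless, there is a margin that depends only on $n$ and $\lambda$. As in~\cite[Theorem 2]{OLMA}, the perturbed matrices may have negative entries.

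\begin{proposition}\label{prop:robust}
Let $S_1,S_2,\dots$ be stochastic matrices with $|S_i|\le\lambda$ in some submultiplicative consensus seminorm, where $0<\lambda<1$. Let $E_1,E_2,\dots$ have zero row sums and satisfy
\begin{equation}\label{eq:margin}
\|E_i\|_\infty\le\frac{1-\lambda}{10n}.
\end{equation}
Then $(S_k+E_k)\cdots(S_1+E_1)$ converges exponentially fast to a matrix $\one c$. This can fail if the right side of~\eqref{eq:margin} is replaced by any number greater than $2(1-\lambda)/(n-1)$.
\end{proposition}

\begin{proof}
Let $\delta$ be the right side of~\eqref{eq:margin}, and let $l=\lceil6(n-1)/(1-\lambda)\rceil$, so that $\delta l\le0.6$. Expand a product of $l$ consecutive factors $S_i+E_i$. By Corollary~\ref{cor:time}, the term containing no $E_i$ has coefficient of ergodicity at most $1/16$. Since $\coe(S_i)\le1$ and $\coe(E_i)\le\delta$, the whole product has coefficient at most
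\[
\tfrac1{16}+(1+\delta)^l-1\le e^{0.6}-\tfrac{15}{16}<0.9.
\]
These blocks have row sums one and form a bounded set. Applying~\cite[Theorem 2]{OLMA} to its closure, with the seminorm $\coe$, gives exponential convergence to some $\one c$ along multiples of $l$. Products of fewer than $l$ factors are uniformly bounded and fix $\one$, so the whole sequence converges exponentially fast.

For the last assertion, let $0<\mu<\lambda$ and $S=\mu I+(1-\mu)N$. By~\eqref{eq:path}, $|S|_{(\eta)}\le\lambda$ for small $\eta$. With $e_j$ the $j$th unit vector, let
\[
E=\frac{1-\mu}{n-1}(\one-e_1)(e_n-e_1)',\qquad x=(0,1,\dots,n-1)'.
\]
Then $Sx=x-(1-\mu)(\one-e_1)$, so $(S+E)x=x\notin\I$. Hence the powers of $S+E$ do not converge to a matrix $\one c$. The matrix $E$ has zero row sums and $\|E\|_\infty=2(1-\mu)/(n-1)$, and $\mu$ may be taken arbitrarily close to $\lambda$.
\end{proof}

The cascade also bounds the sensitivity of the optimal rate, for general matrices as well as stochastic ones. The H\"older exponent $1/d$ below was conjectured in~\cite{EW} and established in~\cite{CS}. The point of the following version is that its constant depends neither on the dimension nor on the norm.

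\begin{corollary}\label{cor:holder}
Let $\Sigma_1,\Sigma_2$ be nonempty sets of real $d\times d$ matrices in the unit ball of an operator norm, with Hausdorff distance at most $\delta>0$ in that norm. Then
\[
|\rho(\Sigma_1)-\rho(\Sigma_2)|\le28\,\delta^{1/d}.
\]
\end{corollary}

\begin{proof}
Both radii lie in $[0,1]$, so we may assume that $\varepsilon=18\delta^{1/d}\le1$. Let $a$ be the norm on $V=\R^d$ that induces the given operator norm. For $\lambda>\rho(\Sigma_1)$, choose a norm $b$ with $b(Ax)\le\lambda b(x)$ for all $A\in\Sigma_1$. The derivation of~\eqref{eq:nuA} is valid for any pair of norms. With $\gamma=\max\{1,\lambda\}$, it shows that every $A\in\Sigma_1$ has operator norm at most $\lambda+\varepsilon$ with respect to the norm~\eqref{eq:nu}. Since $a\le\nu\le10(18/\varepsilon)^{d-1}a$,
\[
\rho(\Sigma_2)\le\lambda+\varepsilon+10(18/\varepsilon)^{d-1}\delta=\lambda+28\,\delta^{1/d}.
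\]
Let $\lambda$ decrease to $\rho(\Sigma_1)$, and then exchange the two sets.
\end{proof}

\section{CONCLUSIONS}

A contraction certificate for stochastic matrices carries finite-time information that does not depend on which submultiplicative consensus seminorm supplies it. Under arbitrary switching, contraction by $\lambda<1$ is visible in the coefficient of ergodicity within $6n/(1-\lambda)$ steps, and the directed path shows that this order cannot be improved. The underlying reason is that two norms on a $d$-dimensional space can be joined by at most $d$ steps of a cascade with absolute constants.

The best constants have not been determined. In particular, for large $n$ the worst-case threshold for $\sum_i(1-\lambda_i)$ has only been located between $(1-o(1))n$ and $6n$. It also remains open whether the base $18$ in Theorem~\ref{thm:main} can be lowered to one for stochastic matrices at the cost of a subexponential prefactor.

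\begin{thebibliography}{99}

\bibitem{BL}
J.~Bergh and J.~L\"ofstr\"om, \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{Bochi}
J.~Bochi, ``Inequalities for numerical invariants of sets of matrices,'' \emph{Linear Algebra and its Applications}, vol.~368, pp.~71--81, 2003.

\bibitem{CS}
M.~J. Colbrook and G.~Stepaniants, ``Numerical linear algebra, explained: Twenty problem resolutions,'' arXiv:2611.40370, 2026.

\bibitem{EW}
J.~Epperlein and F.~Wirth, ``The joint spectral radius is pointwise H\"older continuous,'' arXiv:2311.18633, version of February 2025.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2012.

\bibitem{Jerison}
D.~Jerison, ``General mixing time bounds for finite Markov chains via the absolute spectral gap,'' arXiv:1310.8021, 2013.

\bibitem{OLMA}
R.~Ofir, J.~Liu, A.~S. Morse, and B.~D.~O. Anderson, ``Consensus seminorms and their applications,'' in \emph{Proceedings of the 64th IEEE Conference on Decision and Control}, 2025, pp.~643--648.

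\bibitem{OM}
R.~Ofir and A.~S. Morse, ``On determining the convergence rate of an infinite product of stochastic matrices,'' arXiv:2607.03623, 2026.

\bibitem{RS}
G.-C. Rota and G.~Strang, ``A note on the joint spectral radius,'' \emph{Indagationes Mathematicae}, vol.~22, pp.~379--381, 1960.

\bibitem{SRW}
O.~Szehr, D.~Reeb, and M.~M. Wolf, ``Spectral convergence bounds for classical and quantum Markov processes,'' \emph{Communications in Mathematical Physics}, vol.~333, pp.~565--595, 2015.

\end{thebibliography}

\end{document}
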